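# The smooth Bregman distances for which the non-Euclidean HPE framework converges ergodically in dimension at least seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smooth Bregman distances for which the ergodic (averaged) sequence of the non-Euclidean hybrid proximal extragradient framework always converges to a point. We consider distance generating functions whose gradient is a smooth diffeomorphism onto a space of dimension at least seven, and we fix a relative error tolerance in $(0,1)$. The ergodic sequence converges for every solvable monotone inclusion and every run with non-summable stepsizes if and only if the function is, up to affine changes and scaling, $\|z\|^2/2$ or $-\sqrt{1-\|z\|^2}$. Convergence for these two functions holds in every dimension. For each of the others, including the entropy, we construct a divergent run using suitably chosen vanishing stepsizes and occasional inexact steps. A version of the construction applies to bilinear saddle-point problems of rank three.

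**Keywords:** ergodic convergence; maximal monotone operator; hybrid proximal extragradient method; Bregman distances; saddle-point problem; quadrics

**Mathematics Subject Classification:** 47H05; 47H25; 90C25; 37C29

## 1. Introduction

Let $T$ be a maximal monotone operator on an $n$-dimensional inner product space $\mathcal Z$, and consider the inclusion
$$0\in T(z).\tag{1}$$
The non-Euclidean hybrid proximal extragradient (NE-HPE) framework solves (1) by inexact proximal steps in the Bregman distance of a convex function $w$. It generates stepsizes $\lambda_j$ and points $\tilde z_j$. Kolossoski and Monteiro [11] bound the residual of its ergodic sequence
$$\tilde z_j^a:=\frac1{\Lambda_j}\sum_{i=1}^j\lambda_i\tilde z_i,\qquad \Lambda_j:=\sum_{i=1}^j\lambda_i,\tag{2}$$
and observe that all limit points of this sequence solve (1) when $\Lambda_j\to\infty$.

More is true for the Euclidean distance. The averages of the proximal point method converge to a single solution even when the iterates do not, which is the proximal form of Baillon's nonlinear ergodic theorem. This leads to the question studied here: *for which functions $w$ does the sequence (2) always converge?*

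We answer it for $n\ge7$, for every relative error tolerance $\sigma\in(0,1)$, and for all $w$ whose gradient is a smooth diffeomorphism onto $\mathcal Z$. Up to affine changes and scaling, there are exactly two such functions:
$$w(z)=\tfrac12\|z\|^2\qquad\text{and}\qquad w(z)=-\sqrt{1-\|z\|^2}.\tag{3}$$
Thus the ergodic theorem extends to one non-Euclidean geometry in this class and to no other. In particular, among the block-separable functions $w_1(x)+w_2(y)$ of this class, only the quadratic ones have the property.

The graphs of both functions in (3) lie on quadrics. For them, the convergence of the Bregman distances to two solutions yields an asymptotic *affine* equation for the iterates, and such an equation survives averaging. Any other function has a point at which the cubic Taylor term of its conjugate is not divisible by the quadratic one. Near that point we construct a skew-symmetric operator with frequencies $1:2:3$. The cubic term then creates a connection between two periodic orbits whose averages are different solutions, and the errors allowed by the framework suffice to travel between these orbits indefinitely.

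Section 2 collects background material. Section 3 states the framework and proves convergence for the functions (3). Section 4 proves divergence for all the others: Section 4.1 defines the operator and states a result on its continuous-time dynamics, Section 4.2 constructs the run, and Section 4.3 proves the result stated in Section 4.1. Section 5 discusses what remains open. The Appendix characterizes the functions (3).

### 1.1 Previous related works

The HPE framework and a Bregman version of it are due to Solodov and Svaiter [18,19]. We use the form given in [11]. Ergodic convergence in Hilbert spaces goes back to Baillon [1] and, for products of resolvents, to Brézis and Lions [4], Lions [13] and Passty [17]. Our convergence proof adapts their comparison of two limit points.

For Bregman methods, [11] and the recent work of Laude [12] show that ergodic limit points are solutions. Convergence of the iterates under additional assumptions is studied in, for example, [5,6,19]. On the negative side, Bolte and Pauwels [3] construct a special Legendre function for which mirror descent does not converge. Bauschke and Tung [2] show that Cesàro means of firmly nonexpansive iterates need not converge strongly in infinite dimension, and Moon [15] shows that fictitious play can fail to converge to a point. We know of no earlier classification of the distances for which averages converge.

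Several ingredients of Section 4 come from dynamical systems. Volume preservation and recurrence of mirror dynamics in zero-sum games appear in [14]. The $1:2:3$ normal form and its connecting orbits were studied by Hoveijn and Verhulst [10]. Divergent time averages near a heteroclinic cycle are Bowen's classical example, analysed in [20], and the combination of connecting orbits with Poincaré recurrence is used in [8]. The Appendix proves a special case of the Maschke–Pick–Berwald theorem [16].

## 2. Background material

### 2.1 Basic notation, definitions and results

For $\varepsilon\ge0$, the enlargement $T^\varepsilon(z)$ consists of all $r$ such that $\langle r-r',z-z'\rangle\ge-\varepsilon$ whenever $r'\in T(z')$. The indicator function of a convex set $Z$ is denoted by $\mathcal I_Z$.

**Definition 2.1.** A proper closed convex function $w$ on $\mathcal Z$ is a *smooth distance generating function* if:

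(i) $W:=\operatorname{dom}w$ is closed, $w$ is continuous on $W$, and $\operatorname{Dom}\partial w$ equals $W^0:=\operatorname{int}W$;

(ii) $\nabla w$ is a $C^\infty$ diffeomorphism of $W^0$ onto $\mathcal Z$.

Its Bregman distance is
$$(dw)_z(z'):=w(z')-w(z)-\langle\nabla w(z),z'-z\rangle,\qquad z\in W^0,\ z'\in W.$$

Condition (ii) is our addition to the definition in [11]. It implies that the conjugate $w^*$ is finite and smooth, has positive definite Hessian, and satisfies $\nabla w^*=(\nabla w)^{-1}$. Examples include the entropy on the orthant, the entropy on a simplex regarded as a subset of its affine hull, and the von Neumann entropy.

**Definition 2.2.** The function $w$ is *hemispherical* if $W=\{z:|z-\hat z|\le1\}$ and $w(z)+b\sqrt{1-|z-\hat z|^2}$ is affine on $W$, for some $\hat z$, some $b>0$ and some norm $|\cdot|$ induced by an inner product. It is *exceptional* if it is quadratic or hemispherical.

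Gradients and values of $T$ enter the framework only as linear functionals. We may therefore change the inner product whenever convenient.

### 2.2 Normally hyperbolic invariant manifolds

We need the following special case of the persistence theorem of Fenichel [7] and of Hirsch, Pugh and Shub [9, Theorem 4.1].

**Proposition 2.3.** *Let $\Psi$ be a smooth diffeomorphism of a compact manifold, and let $\mathcal N$ be a compact invariant submanifold without boundary. Assume that the tangent bundle along $\mathcal N$ splits into $T\mathcal N$ and two continuous invariant subbundles, one contracted exponentially by $\Psi$ and the other by $\Psi^{-1}$. Assume also that the norm of $D\Psi^m$ on $T\mathcal N$ grows at most linearly in $|m|$.*

*Then $\mathcal N$ has an open neighbourhood in which, for every diffeomorphism $\Psi'$ sufficiently $C^1$-close to $\Psi$, the maximal invariant set is a $C^1$ submanifold $\mathcal N'$. As $\Psi'\to\Psi$ in $C^1$, the manifold $\mathcal N'$ and its local stable and unstable manifolds converge in $C^1$ to those of $\Psi$.*

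## 3. The NE-HPE framework

From now on, $w$ is a smooth distance generating function. As in [11], operators are required to satisfy

**(B.1)** $\operatorname{ri}(\operatorname{Dom}T)\subset W^0$.

This condition implies $\operatorname{Dom}T\subset W$.

**NE-HPE framework**

(0) Choose $z_0\in W^0$ and $\sigma\in[0,1)$, and set $j=1$;

(1) find $\lambda_j>0$ and $(\tilde z_j,z_j,\varepsilon_j)\in W\times W^0\times\mathbb R_+$ satisfying
$$r_j:=\frac{\nabla w(z_{j-1})-\nabla w(z_j)}{\lambda_j}\in T^{\varepsilon_j}(\tilde z_j),\tag{4}$$
$$(dw)_{z_j}(\tilde z_j)+\lambda_j\varepsilon_j\le\sigma\,(dw)_{z_{j-1}}(\tilde z_j);\tag{5}$$

(2) increase $j$ by one and return to step 1.

**end**

A sequence generated in this way is called a *run*. A step is *exact* if $\tilde z_j=z_j$ and $\varepsilon_j=0$. The value $\sigma=1$, allowed in [11], must be excluded here: for $T=0$ it permits $z_j=z_0$ with arbitrary $\tilde z_j$.

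**Definition 3.1.** The function $w$ has *property* $E(\sigma)$ if $\{\tilde z_j^a\}$ converges for every maximal monotone $T$ that satisfies B.1 and has a zero, and for every run with tolerance $\sigma$ and $\Lambda_j\to\infty$.

**Lemma 3.2.** *For a run with $\Lambda_j\to\infty$, the following statements hold:*

*(a) every limit point of $\{\tilde z_j^a\}$ is a zero of $T$;*

*(b) for every zero $p$ of $T$, the sequence $\{(dw)_{z_j}(p)\}$ is nonincreasing;*

*(c) if $T$ has a zero in $W^0$, then $\{z_j\}$ lies in a compact subset of $W^0$ and*
$$\sum_j\big(\|\tilde z_j-z_j\|^2+\|z_j-z_{j-1}\|^2+\lambda_j\varepsilon_j\big)<\infty.$$

*Proof.* Let $r\in T(z)$. The three-point identity, (4) and (5) give (see [11, Lemma 3.2])
$$(dw)_{z_{j-1}}(z)-(dw)_{z_j}(z)\ge(1-\sigma)(dw)_{z_{j-1}}(\tilde z_j)+\lambda_j\langle r,\tilde z_j-z\rangle.\tag{6}$$
Summation yields $\langle r,\tilde z_j^a-z\rangle\le(dw)_{z_0}(z)/\Lambda_j$, so (a) follows from maximality. Taking $(z,r)=(p,0)$ in (6) proves (b) and shows that $\sum_j(dw)_{z_{j-1}}(\tilde z_j)<\infty$.

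If $p\in W^0$, then $(dw)_z(p)=w(p)+w^*(u)-\langle u,p\rangle$ is a coercive function of $u=\nabla w(z)$. Hence $\{z_j\}$ lies in a compact subset of $W^0$. For $z$ in this subset and all $z'\in W$, local strong convexity and convexity give
$$(dw)_z(z')\ge c_0\min\{\|z'-z\|^2,\|z'-z\|\}$$
for some $c_0>0$. Together with (5), this proves (c). ∎

**Theorem 3.3.** *In every dimension, an exceptional function has property $E(\sigma)$ for all $\sigma\in[0,1)$.*

*Proof.* Suppose first that $T$ has a zero in $W^0$. By Lemma 3.2, the ergodic sequence is bounded and its limit points are zeros in $W^0$. Moreover, if $A$ is affine and $A(z_j)$ converges, then $A$ takes this limiting value at every ergodic limit point, because $\tilde z_j-z_j\to0$. Let $p$ and $q$ be two ergodic limit points.

If $w$ is quadratic, then $A(z):=(dw)_z(p)-(dw)_z(q)$ is affine, and $A(z_j)$ converges by Lemma 3.2(b). The equation $A(p)=A(q)$ reads $-(dw)_p(q)=(dw)_q(p)$, so $p=q$.

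If $w$ is hemispherical, we may assume that $w(z)=-\sqrt{1-\|z\|^2}$. Then
$$(dw)_z(p)=\frac{1-\langle p,z\rangle}{\sqrt{1-\|z\|^2}}-\sqrt{1-\|p\|^2}.\tag{7}$$
By Lemma 3.2(b), the fraction in (7) converges along $\{z_j\}$ to a number $\ell_p>0$. Define $\ell_q$ in the same way. The affine function
$$A(z):=\ell_p(1-\langle q,z\rangle)-\ell_q(1-\langle p,z\rangle)$$
satisfies $A(z_j)\to0$, so $A(p)=A(q)=0$. Eliminating $\ell_p/\ell_q$ gives
$$(1-\langle p,q\rangle)^2=(1-\|p\|^2)(1-\|q\|^2).$$
By (7), this means $(dw)_q(p)=0$, and again $p=q$.

Finally, suppose that $T$ has no zero in $W^0$. Then $w$ is hemispherical and the zero set is a convex subset of the boundary of an ellipsoid, hence a single point. Since $W$ is compact, Lemma 3.2(a) completes the proof. ∎

The next standard observation locates the stepsizes for which the question is nontrivial.

**Proposition 3.4.** *If $T$ has a zero in $W^0$ and $\sum_j\lambda_j^2=\infty$, then $\{z_j\}$ and $\{\tilde z_j^a\}$ converge.*

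*Proof.* Lemma 3.2(c) gives $\sum_j(\lambda_j^2\|r_j\|^2+\lambda_j\varepsilon_j)<\infty$, whereas $\sum_j\min\{\lambda_j,\lambda_j^2\}=\infty$. Thus, along a subsequence, $(r_j,\varepsilon_j)\to0$ and $z_j\to p\in W^0$. By (4) and maximality, $p$ is a zero. Lemma 3.2(b) gives $z_j\to p$, and hence $\tilde z_j^a\to p$. ∎

## 4. A divergent instance of the NE-HPE framework

This section proves the converse of Theorem 3.3.

**Theorem 4.1.** *Let $\sigma\in(0,1)$, and assume one of the following:*

*(a) $n\ge7$ and $w$ is not exceptional;*

*(b) $\mathcal Z=\mathcal X\times\mathcal Y$ with $\dim\mathcal X\ge4$ and $\dim\mathcal Y\ge3$, and $w(x,y)=w_1(x)+w_2(y)$ with $w_1$ not exceptional.*

*Then there exist a compact convex set $Z\subset W^0$, a point $\bar z\in\operatorname{int}Z$ and a skew-symmetric operator $J$ of rank six such that*
$$T(z):=J(z-\bar z)+\partial\mathcal I_Z(z)\tag{8}$$
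*admits a run with tolerance $\sigma$, with $\Lambda_j\to\infty$, and with a divergent ergodic sequence. In case (a), $Z$ is an ellipsoid. In case (b), $T$ is the operator of a bilinear saddle-point problem of rank three on a product of two ellipsoids.*

**Corollary 4.2.** *Let $n\ge7$ and $\sigma\in(0,1)$. A smooth distance generating function has property $E(\sigma)$ if and only if it is exceptional. If it has the form $w_1(x)+w_2(y)$ with both blocks of positive dimension, this happens if and only if $w_1$ and $w_2$ are quadratic.*

*Proof.* The operator (8) is maximal monotone, satisfies B.1 and has the zero $\bar z$. The first assertion therefore follows from Theorems 3.3 and 4.1(a). The second holds because an ellipsoid is not a Cartesian product. ∎

### 4.1 An operator with resonant frequencies

By Proposition A.1, there is a point $\bar u$ at which the cubic Taylor term of $w^*$ is not divisible by the quadratic one. In case (b), choose $\bar u$ so that this holds for $w_1^*$. Put $\bar z:=\nabla w^*(\bar u)$ and use the inner product for which $\nabla^2w^*(\bar u)=I$. Then
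$$H(u):=w^*(\bar u+u)-w^*(\bar u)-\langle\bar z,u\rangle=\tfrac12\|u\|^2+P(u)+O(\|u\|^4),$$
where $P(u)=C(u,u,u)$ for a symmetric trilinear form $C$. We extend $C$ complex multilinearly.

**Lemma 4.3.** *There are orthonormal vectors $e_0,e_1,e_2,e_3,f_1,f_2,f_3$ such that, with $g_k:=e_k-if_k$ and $\gamma_k:=3C(e_0,g_k,\bar g_k)$,*
$$C(g_1,g_1,\bar g_2)\ne0,\qquad C(g_1,g_2,\bar g_3)\ne0,\qquad\gamma_3-\gamma_2\ne0.\tag{9}$$
*In case (b), the vectors $e_k$ can be chosen in $\mathcal X$ and the vectors $f_k$ in $\mathcal Y$.*

*Proof.* Consider case (a) and fix an orthonormal frame. Each expression in (9) is a nonzero linear functional of $P$, and each vanishes on the cubics divisible by $\|u\|^2$. The quotient by these cubics is the space of harmonic cubics, which is an irreducible representation of $SO(n)$ [21, Chapter IX]. The class of $P$ is nonzero, so its rotations span the quotient. Consequently, each expression is a nonzero real-analytic function of the rotation applied to the frame. Since $SO(n)$ is connected, some rotation makes all three nonzero.

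In case (b), $C$ is a direct sum $C_1\oplus C_2$, and we rotate only in $\mathcal X$. Up to positive factors, the real parts of the three expressions are
$$C_1(e_1,e_1,e_2),\qquad C_1(e_1,e_2,e_3),\qquad C_1(e_0,e_3,e_3)-C_1(e_0,e_2,e_2).$$
The preceding argument applies to the last two. If the first vanished for all frames, the cubic of $C_1$ would be constant on the unit sphere. Being odd, it would be zero, a contradiction. Analyticity again finishes the proof. ∎

Let $U$ be the span of these seven vectors. Define
$$Je_k:=kf_k,\qquad Jf_k:=-ke_k\qquad(k=1,2,3),$$
and let $J$ vanish on $e_0$ and on $U^\perp$. For a small $\rho>0$, let $Z$ be the ball of radius $3\rho$ about $\bar z$ in case (a), and the product of the two balls of radius $3\rho$ about $\bar z=(\bar x,\bar y)$ in case (b). In both cases $\operatorname{diam}Z\le10\rho$. In case (b), (8) is the operator of the saddle function
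$$-\sum_{k=1}^3k\,\langle x-\bar x,e_k\rangle\langle y-\bar y,f_k\rangle.$$

We describe the iterates by a scaled dual variable $v\in U$. Set
$$H_\rho(v):=\rho^{-2}H(\rho v),\qquad z(v):=\nabla w^*(\bar u+\rho v)=\bar z+\rho\nabla H_\rho(v),\qquad G:=-J\nabla H_\rho,$$
where gradients are taken in $\mathcal Z$. Let $\varphi_t$ be the flow of $\dot v=G(v)$ on $U$. Since $J$ is skew-symmetric, this flow preserves $H_\rho$ and $\langle v,e_0\rangle$. It also preserves volume in $U$, because $\operatorname{tr}(J\nabla^2H_\rho)=0$. In particular, the compact convex set
$$\Omega:=\{v\in U:H_\rho(v)\le1\}$$
is invariant.

As $\rho\to0$, the function $H_\rho$ converges smoothly on compact sets to $\|v\|^2/2$. For small $\rho$, we therefore have $Z\subset W^0$ and $z(\Omega)\subset\operatorname{int}Z$. Since $(dw)_{z(v)}(z(v'))$ is $\rho^2$ times a Bregman distance of $H_\rho$ between $v$ and $v'$, we also have
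$$\tfrac14\rho^2\|v-v'\|^2\le(dw)_{z(v)}(z(v'))\le\rho^2\|v-v'\|^2\qquad(v,v'\in\Omega).\tag{10}$$

The following result is proved in Section 4.3.

**Proposition 4.4.** *For every $\kappa>0$, there are arbitrarily small $\rho>0$, an open interval $I\ni1$, and periodic orbits $\mathcal O_2(R),\mathcal O_3(R)\subset\operatorname{int}\Omega$, $R\in I$, with the following properties:*

*(a) for $k=2,3$, the union $M_k:=\bigcup_R\mathcal O_k(R)$ is a $C^1$ surface on which $R$ is a continuous function, and*
$$\|G(v)\|>1,\qquad\operatorname{dist}\big(DG(v)G(v),\,T_vM_k\big)<\kappa\qquad(v\in M_k);$$

*(b) for each $R\in I$, some trajectory tends to $\mathcal O_3(R)$ as $t\to-\infty$ and to $\mathcal O_2(R)$ as $t\to+\infty$;*

*(c) the time average $m_k(R)$ of $\langle\nabla H_\rho,e_0\rangle$ over $\mathcal O_k(R)$ is continuous in $R$, and $m_2(R)\ne m_3(R)$ for all $R\in I$.*

### 4.2 Construction of the run

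Fix $\kappa:=\sigma/44$ and a small $\rho$ as in Proposition 4.4. Neighbourhoods below are open in $U$ and contained in $\Omega$.

For small $\lambda>0$ and $v\in\Omega$, let $\Pi_\lambda(v)$ be the solution near $v$ of
$$v^+=v+\lambda G(v^+).$$
Convexity and skew-symmetry give $H_\rho(v^+)\le H_\rho(v)$, so $v^+\in\Omega$. The move from $z(v)$ to $z(v^+)$ is an exact step for (8).

These steps form the implicit Euler method for $\varphi_t$. Hence any finite trajectory segment in $\Omega$, together with the integral of $z(v)$ along it, is approximated arbitrarily well by exact steps with small stepsizes. We call this *following* the segment.

**Lemma 4.5.** *Let $v\in M_k$. There are points $v'\in M_k$ arbitrarily close to $v$, each with neighbourhoods $V\ni v$ and $V'\ni v'$, such that one step of the framework leads from any point of $z(V)$ to any point of $z(V')$.*

*Proof.* Taylor expansion gives
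$$\Pi_\lambda(v)=\varphi_\lambda(v)+\tfrac12\lambda^2DG(v)G(v)+O(\lambda^3).$$
Since $\varphi_\lambda(v)\in M_k$ and $M_k$ is $C^1$, Proposition 4.4(a) implies
$$\operatorname{dist}(\Pi_\lambda(v),M_k)\le\tfrac12\kappa\lambda^2+o(\lambda^2).$$
For every small $\lambda\le1$, we can therefore find $v'\in M_k$ and neighbourhoods $V\ni v$, $V'\ni v'$ such that
$$\|v_+-\Pi_\lambda(v_-)\|<\kappa\lambda^2,\qquad\|G(\Pi_\lambda(v_-))\|>1\qquad(v_-\in V,\ v_+\in V').$$
Moreover, $v'\to v$ as $\lambda\to0$.

Given such $v_-$ and $v_+$, take $\tilde z:=z(\Pi_\lambda(v_-))$ and $\varepsilon:=10\rho^2\kappa\lambda$. The residual in (4) is
$$r=\frac{\rho(v_--v_+)}\lambda=J(\tilde z-\bar z)+\nu,\qquad\nu:=\frac{\rho(\Pi_\lambda(v_-)-v_+)}\lambda.$$
Because $\|\nu\|\operatorname{diam}Z\le\varepsilon$, we have $\nu\in\partial_\varepsilon\mathcal I_Z(\tilde z)$, and hence $r\in T^\varepsilon(\tilde z)$. By (10) and the bound $\|\Pi_\lambda(v_-)-v_-\|>\lambda$,
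$$(dw)_{z(v_+)}(\tilde z)+\lambda\varepsilon\le\rho^2(\kappa^2\lambda^4+10\kappa\lambda^2)\le\tfrac14\sigma\rho^2\lambda^2\le\sigma(dw)_{z(v_-)}(\tilde z).$$
This is (5). ∎

**Lemma 4.6.** *Let $V_2$ and $V_3$ be neighbourhoods of points of $\mathcal O_2(R)$ and $\mathcal O_3(R)$, respectively. There are forward trajectory segments from $V_3$ to $V_2$ and from $V_2$ to $V_3$.*

*Proof.* The backward and forward limit sets of the trajectory in Proposition 4.4(b) are nonempty and invariant, so they are the whole periodic orbits. This trajectory therefore visits $V_3$ and later $V_2$.

For a suitable $t>0$, the open set $V_3\cap\varphi_{-t}(V_2)$ is thus nonempty. By Poincaré's recurrence theorem, one of its points returns to it at a time greater than $t$. The part of that trajectory after time $t$ leads from $V_2$ to $V_3$. ∎

*Proof of Theorem 4.1.* Choose $\delta>0$ with $[1-\delta,1+\delta]\subset I$. Let $k_l=3$ for odd $l$ and $k_l=2$ for even $l$. We build the run in stages, with stage $l$ beginning at a point $z(v^l)$ where $v^l\in\mathcal O_{k_l}(R_l)$. Start with $R_1=1$.

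Apply Lemma 4.5 at $v^l$. This gives a point $v'\in\mathcal O_{k_l}(R')$ and neighbourhoods $V\ni v^l$, $V'\ni v'$. Next choose $\hat v\in\mathcal O_{k_{l+1}}(R')$ and apply the lemma again. This gives a point $v^{l+1}\in\mathcal O_{k_{l+1}}(R_{l+1})$ and a neighbourhood $\hat V\ni\hat v$ from which $v^{l+1}$ is reached in one step. Both moves can be made so short that
$$|R_{l+1}-R_l|\le2^{-l}\delta.$$
By Lemma 4.6, a trajectory segment leads from some $v''\in V'$ into $\hat V$. Stage $l$ consists of four parts:

1. follow $\mathcal O_{k_l}(R_l)$ for a whole number of periods, ending in $V$;
2. move to $v''$ in one step;
3. follow the segment starting at $v''$, ending in $\hat V$;
4. move to $v^{l+1}$ in one step.

In part 1, first choose the number of periods large compared with the sum of all previous stepsizes. Then choose the new stepsizes small. In this way we ensure that, at the end of part 1, $\Lambda_j\ge l$ and
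$$\big|\langle\tilde z_j^a-\bar z,e_0\rangle-\rho\,m_{k_l}(R_l)\big|\le1/l.$$
The numbers $R_l$ converge to some $R_\infty\in I$. By Proposition 4.4(c), the sequence $\langle\tilde z_j^a-\bar z,e_0\rangle$ has the two distinct limit points $\rho m_2(R_\infty)$ and $\rho m_3(R_\infty)$. ∎

Only two steps in each stage are inexact. Every step satisfies $r_j-J(\tilde z_j-\bar z)\in\partial_{\varepsilon_j}\mathcal I_Z(\tilde z_j)$. In case (b), the run therefore also obeys the stronger saddle-point inclusion required in [11, Corollary 3.7].

### 4.3 Proof of Proposition 4.4

Write the points of $U$ as
$$v=ce_0+\sum_{k=1}^3\sqrt k\,\operatorname{Re}(a_kg_k),\qquad c\in\mathbb R,\ a\in\mathbb C^3,$$
and put $\|a\|^2:=\sum_kk|a_k|^2$. The flow becomes
$$\dot c=0,\qquad\dot a_k=-2i\,\partial H_\rho/\partial\bar a_k,$$
and $e^{-tJ}$ multiplies $a_k$ by $e^{-ikt}$.

Let $K(v)$ be the average of $P(e^{-tJ}v)$ over $t\in[0,2\pi]$. The only monomials that survive averaging are $c^3$, $c|a_k|^2$, $a_1^2\bar a_2$, $a_1a_2\bar a_3$ and their conjugates. The coefficients of $a_1^2\bar a_2$ and $a_1a_2\bar a_3$ are nonzero by (9). After multiplying $a_2$ and $a_3$ by constants of modulus one, we obtain
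$$K=-\alpha\operatorname{Im}(a_1^2\bar a_2)-\beta\operatorname{Im}(a_1a_2\bar a_3)+\frac c2\sum_kk\gamma_k|a_k|^2+\gamma_0c^3,$$
with $\alpha,\beta>0$ and $\gamma_0\in\mathbb R$. The averaged vector field $X:=-J\nabla K$ is given by $\dot c=0$ and
$$\begin{aligned}
\dot a_1&=-2\alpha\bar a_1a_2-\beta\bar a_2a_3-ic\gamma_1a_1,\\
\dot a_2&=\alpha a_1^2-\beta\bar a_1a_3-2ic\gamma_2a_2,\\
\dot a_3&=\beta a_1a_2-3ic\gamma_3a_3.
\end{aligned}\tag{11}$$
This system preserves $c$, $\|a\|$ and $K$, and commutes with $e^{tJ}$. Let $\mathbb S^5:=\{\|a\|=1\}$. For $k=2,3$, let $\Gamma_k\subset\mathbb S^5$ be the circle on which only $a_k$ is nonzero. Both circles are invariant.

**Lemma 4.7.** *For $c=0$, the circles $\Gamma_2$ and $\Gamma_3$ consist of equilibria of (11). Each has two stable and two unstable normal directions in $\mathbb S^5$. A real solution $a^0(t)$ runs from $p_3:=(0,0,1/\sqrt3)$ to $p_2:=(0,1/\sqrt2,0)$.*

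*Proof.* By symmetry, it suffices to linearize at $p_2$ and $p_3$. At $p_2$, the real and imaginary parts of $(a_1,a_3)$ are governed, respectively, by
$$\frac1{\sqrt2}\begin{pmatrix}-2\alpha&-\beta\\ \beta&0\end{pmatrix},\qquad\frac1{\sqrt2}\begin{pmatrix}2\alpha&-\beta\\ \beta&0\end{pmatrix}.$$
The real directions are therefore stable and the imaginary directions unstable.

At $p_3$, the linearization is $\dot a_1=-\beta\bar a_2/\sqrt3$, $\dot a_2=-\beta\bar a_1/\sqrt3$. Its real and imaginary parts each have one stable and one unstable direction.

The real sphere $\mathbb S^2:=\mathbb S^5\cap\mathbb R^3$ is invariant, and on it
$$\frac d{dt}(a_1^2+a_3^2)=-4\alpha a_1^2a_2.$$
Let $a^0(t)$ be the branch of the unstable curve of $p_3$ that leaves in the direction $(-1,1,0)$. Initially $a_2>0$, so $a_1^2+a_3^2$ decreases below its value $1/3$ at $p_3$. On the circle $a_2=0$ we have $a_1^2+a_3^2\ge1/3$. Thus $a_2$ remains positive and is positive on the forward limit set. LaSalle's principle gives $a_1=0$ on that set, and the first equation of (11) then gives $a_3=0$. Hence $a^0(t)\to p_2$. ∎

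We now regard $R=\|a\|$ and $c$ as parameters near $(1,0)$, and use $\theta=a/\|a\|\in\mathbb S^5$ as the remaining coordinate. For such parameters, the two circles remain normally hyperbolic and rotate rigidly. Let $\mathcal W^s$ be the union over $(R,c)$ of the stable manifolds of $\Gamma_2$. Let $\mathcal W^u$ be the corresponding union of the unstable manifolds of $\Gamma_3$.

**Lemma 4.8.** *Within the six-dimensional slice $R=1$, the manifolds $\mathcal W^s$ and $\mathcal W^u$ meet transversally at $(c,\theta)=(0,a^0(0))$.*

*Proof.* First fix $c=0$, and let $E^s,E^u\subset T_{a^0(0)}\mathbb S^5$ be the two tangent spaces. Since $p_2$ is a sink in $\mathbb S^2$, the space $E^s$ contains the real plane $T_{a^0(0)}\mathbb S^2$.

Complex conjugation is a symmetry of (11) when $c=0$. The tangent spaces to the unstable manifold along $a^0(t)$ therefore split into real and imaginary parts, whose dimensions are independent of $t$. In the limit at $p_3$, the imaginary part is spanned by the tangent to $\Gamma_3$ and one unstable direction. So $E^u$ contains a purely imaginary plane, and
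$$\dim(E^s+E^u)\ge4.$$

Now let $c$ vary. There are vectors $\xi^s$ and $\xi^u$ tangent to $\mathcal W^s$ and $\mathcal W^u$ within the slice, with $dc(\xi^s)=dc(\xi^u)=1$. The first integral
$$\hat K:=K-\tfrac12\gamma_2cR^2-\gamma_0c^3$$
vanishes on $\mathcal W^s$ and equals $\frac12(\gamma_3-\gamma_2)cR^2$ on $\mathcal W^u$. Consequently, $(dc,d\hat K)$ vanishes on $E^s+E^u$ and takes the values
$$(1,0)\ \text{ on }\xi^s,\qquad\big(1,\tfrac12(\gamma_3-\gamma_2)\big)\ \text{ on }\xi^u.$$
These values are independent by (9). The two tangent spaces therefore span six dimensions. ∎

*Proof of Proposition 4.4.* Variation of constants gives
$$\varphi_{2\pi}=\operatorname{id}+2\pi\rho X+O(\rho^2),$$
together with derivatives, on compact sets. Take $\rho=1/(2\pi N)$ with $N$ a large integer. Then $\Psi_\rho:=\varphi_{2\pi N}$ consists of $N$ steps, of length $1/N$, of a consistent one-step method for $X$. The same holds for the variational equation. Hence $\Psi_\rho$ converges in $C^1$ on compact sets to the time-one map $\Psi_0$ of $X$.

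For $\rho>0$, use the coordinates
$$R:=(2H_\rho-c^2)^{1/2},\qquad c,\qquad\theta:=a/\|a\|.$$
Near $\{\|a\|=1,\ c=0\}$, they converge smoothly to the coordinates used above. The flow preserves $R$ and $c$ exactly.

To obtain a compact manifold without boundary, substitute $(R,c)=(1+b\sin s_1,\ b\sin s_2)$, where $b>0$ is small and $s$ ranges over the torus $\mathbb T^2$. The maps $\Psi_\rho$ become diffeomorphisms of $\mathbb T^2\times\mathbb S^5$ that converge in $C^1$ to $\Psi_0$. By Lemma 4.7, Proposition 2.3 applies to $\mathbb T^2\times\Gamma_k$ for $k=2,3$. Indeed, the dynamics along this manifold is a parameter-dependent rotation, whose derivative grows at most linearly.

Let $\mathcal N_k^\rho$ be the resulting invariant manifolds. The flow commutes with $\Psi_\rho$, and for short times it keeps $\mathcal N_k^\rho$ inside its isolating neighbourhood. By maximality, $\mathcal N_k^\rho$ is invariant under the flow. Its slice $\Gamma_k^\rho(R,c)$ is a circle on which $G\ne0$, and is therefore a periodic orbit.

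By Proposition 2.3 and finitely many iterations, compact pieces of the stable manifold of $\mathcal N_2^\rho$ and of the unstable manifold of $\mathcal N_3^\rho$ converge in $C^1$ to those of $\mathcal W^s$ and $\mathcal W^u$. The latter intersection contains the curve $R\mapsto(R,0,a^0(0))$, because at $c=0$ a change of $R$ only rescales time.

Lemma 4.8 and the implicit function theorem now give an open interval $I\ni1$, independent of $\rho$, and a curve
$$R\mapsto(R,c_\rho(R),\theta_\rho(R)),\qquad R\in I,$$
in the perturbed intersection, which converges in $C^1$ to the preceding curve. Define
$$\mathcal O_k(R):=\Gamma_k^\rho(R,c_\rho(R)).$$
For small $I$ and $\rho$, these orbits lie in $\operatorname{int}\Omega$, since $H_\rho$ is close to $1/2$ on them. As $R$ and $c$ are conserved, the trajectory through each point of the curve proves (b).

Since $c_\rho\to0$ in $C^1$, the surface $M_k$ converges in $C^1$ to an annulus in the plane spanned by $e_k$ and $f_k$. On that annulus, the limits of $G$ and $DG\,G$ are $-Jv$ and $J^2v=-k^2v$. The first has norm $kR>1$, and the second is tangent to the annulus. This proves (a) for small $\rho$.

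Finally,
$$\langle\nabla H_\rho,e_0\rangle=c+\rho\,\partial_cP+O(\rho^2).$$
The time average of $\partial_cP$ over $\mathcal O_k(R)$ converges, uniformly in $R$, to the value of $\partial_cK$ on the limiting circle. That value is $\gamma_kR^2/2$. Therefore
$$m_3(R)-m_2(R)=\rho\left[\tfrac12(\gamma_3-\gamma_2)R^2+o(1)\right],$$
which is nonzero for small $\rho$ by (9). Continuity of $m_k$ follows from (a). This proves (c). ∎

## 5. Concluding remarks

The residual bounds of [11] remain valid along the runs of Theorem 4.1. Those averages approach the solution set while oscillating indefinitely within it. By Proposition 3.4, their stepsizes are necessarily square-summable. The theorem thus concerns the regime in which averaging is needed even for the Euclidean distance.

Three questions are left open. First, the classification is proved only for $n\ge7$. Second, the construction chooses its own stepsizes and uses $\sigma>0$, so it does not classify the distances for the exact proximal point method or for a prescribed stepsize sequence. Third, if $w_1$ and $w_2$ are both exceptional and one is hemispherical, Corollary 4.2 gives divergence in dimension at least seven for some monotone operator, but we have not shown that it can be a saddle-point operator.

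## Appendix

**Proposition A.1.** *Let $n\ge2$ and let $w$ be a smooth distance generating function. If the cubic Taylor term of $w^*$ is divisible by its quadratic Taylor term at every point, then $w$ is exceptional.*

*Proof.* Put $\phi:=w^*$, denote partial derivatives by subscripts, and let $(\phi^{jk})$ be the inverse Hessian. The assumption says that, at each point, there are numbers $b_i$ with
$$\phi_{ijk}=b_i\phi_{jk}+b_j\phi_{ik}+b_k\phi_{ij}.$$
Contraction with $\phi^{jk}$ gives $(n+2)b_i=\partial_i\log\det\nabla^2\phi$. The positive function $\mu:=(\det\nabla^2\phi)^{-1/(n+2)}$ therefore satisfies
$$\mu\phi_{ijk}+\mu_i\phi_{jk}+\mu_j\phi_{ik}+\mu_k\phi_{ij}=0.\tag{A1}$$
Differentiate (A1) in the variable $l$, and subtract the same equation with $k$ and $l$ interchanged. This yields
$$\mu_{il}\phi_{jk}+\mu_{jl}\phi_{ik}=\mu_{ik}\phi_{jl}+\mu_{jk}\phi_{il}.$$
Contracting with $\phi^{jk}$ shows that $\nabla^2\mu=\tau\nabla^2\phi$ for a smooth scalar function $\tau$. Symmetry of third derivatives gives $\tau_k\phi_{il}=\tau_i\phi_{kl}$. Since $n\ge2$, the function $\tau$ is constant.

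If $\tau\le0$, then $\mu$ is positive and concave on all of $\mathcal Z$, hence constant. By (A1), $\phi$ is quadratic, and so is $w$.

If $\tau>0$, multiplying (A1) by $2\tau$ gives $(\mu^2)_{ijk}=0$. Thus $\mu^2$ is a positive quadratic polynomial, and its Hessian $2\mu\nabla^2\mu+2\nabla\mu\nabla\mu^{\top}$ is positive definite. Since $\phi-\mu/\tau$ is affine, we have
$$\phi(u)=\sqrt{b^2+|u-\hat u|_*^2}+\langle\hat z,u\rangle+\text{constant}$$
for some $b>0$, some $\hat u,\hat z$, and the dual $|\cdot|_*$ of an inner product norm $|\cdot|$. The conjugate of this function is hemispherical. ∎
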